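# Optimal Boosting for Integrally Private Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler is $\varepsilon$-integrally private, or locally private, when replacing its whole input changes its output law by a factor of at most $e^\varepsilon$. Husain, Cranko and Nock built such a sampler by boosting classifiers. With weak classifiers of average edge $\gamma$, their main theorem lowers the KL divergence to the target by about $\gamma\varepsilon/2$. This meets their barrier of $\varepsilon/2$ only when the classifiers are perfect. The minimax-optimal samplers found since then need the density of the target.

We determine exactly the best gain that a private booster can guarantee, for every budget, every pair of edges and every number of calls. It tends to $\varepsilon$ however small the edges are, and $\Theta((\varepsilon+\log(1/\delta))/\gamma^2)$ calls are necessary and sufficient to gain $(1-\delta)\varepsilon$. We also find the exact optimum when the target may not be reweighted, and when all iterates must in addition stay in the original mollifier. Both limits exceed the earlier bound. The converses allow any private booster, with any finite sample and unlimited computation. Finally, with a learner that may abstain on close pairs, we approach the optimal clipping sampler of Park, Asoodeh and Lee on every target. This uses classifiers only, and a number of calls that depends on neither the dimension nor the target.

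## 1 Introduction

Differential privacy hides one record of a dataset. Integral privacy hides the dataset altogether: any two inputs must give output laws within a factor $e^\varepsilon$. A sampler can meet this demand by staying close to a public reference $Q_0$. Its usefulness for a private target $P$ is then measured by the *gain*
$$\Delta(Q)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q)$$
of the distribution $Q$ from which it samples.

Husain, Cranko and Nock (2018) obtain a positive gain from classifiers alone. Their algorithm, MBDE, makes $T$ calls to a weak learner with edges $\gamma_P$ and $\gamma_Q$ on the two classes. Its output lies in the set $\mathcal M_\varepsilon$ of distributions within a factor $e^{\varepsilon/2}$ of $Q_0$. Write $\gamma=(\gamma_P+\gamma_Q)/2$. Their main theorem states that the gain in this set is at most $\varepsilon/2$ and that, if $\gamma_Q\ge1/3$,
$$\Delta(Q_T)\ \ge\ \frac{\gamma\varepsilon}{2}\,(1-\theta_T),\qquad \theta_T=\Big(\frac{\varepsilon}{\varepsilon+4\log 2}\Big)^T. \tag{1}$$
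The factor $\gamma$ remains however long the algorithm runs. We ask what the best possible guarantee is, and answer with an exact formula for finite $T$ (Theorem 6). Table 1 shows the limits.

| Booster | Pairs given to the learner | Guaranteed gain as $T\to\infty$ |
|---|---|---|
| MBDE | $(P,Q')$ with $Q'\in\mathcal M_\varepsilon$ | at most $\gamma\varepsilon/2$ |
| Best with output in $\mathcal M_\varepsilon$ | $(P,Q')$ with $Q'\in\mathcal M_\varepsilon$ | exactly $s\varepsilon/2$ |
| Best $\varepsilon$-private | $(P,Q')$ with any $Q'$ | exactly $s\varepsilon$ |
| Best $\varepsilon$-private | reweightings of $P$ and $Q_0$ | exactly $\varepsilon$ |

*Table 1. Here $s=(\gamma_P+\gamma_Q)/(1+\gamma_Q)$, which exceeds $\gamma$ and is close to $2\gamma$ for weak classifiers. The last three rows hold for all edges in $(0,1)$.*

▷ **The method** separates privacy from the step sizes. MBDE pays for each classifier out of the budget, and pays again for dividing by a normalizer. We let the classifiers vote, pass the vote through a bounded profile fixed in advance, and normalize without leaving the range of that profile. The problem then reduces to comparing two binomial distributions.

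▷ **The barrier of each individual target** can be approached too. Suppose the learner is only required to succeed on pairs at total variation distance above $\tau$. A second algorithm then comes within $O(\varepsilon\tau)$ of the best gain in the mollifier, for every $P$ (Theorem 8). It thereby approaches the minimax risk of Park, Asoodeh and Lee (2024) without access to the density.

▷ **Some limits apply.** The lower rows of Table 1 rely on the learner for more kinds of pairs. The assumption of Husain et al. covers all these pairs, but only our second row keeps every restriction that MBDE obeys. The exactly optimal algorithms take the edges as input, which MBDE does not. As in the earlier work, the budget is per released point and the edges refer to population distributions.

Earlier work is reviewed in §2 and the model is set up in §3. The algorithms and their guarantees are in §4, followed by an example (§5), a discussion (§6) and a conclusion (§7). Proofs are collected in the Appendix.

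## 2 Related work

MBDE adapts the boosted density estimator of Cranko and Nock (2019), and was recast in terms of local privacy by Husain, Balle, Cranko and Nock (2020). Later work gives the sampler the target distribution itself. Park et al. (2024) found the exact minimax risk over $\{c_1Q_0\le P\le c_2Q_0\}$ for all $f$-divergences. Their sampler rescales $dP/dQ_0$ and clips it to an interval $[a,ae^\varepsilon]$, and they show that this is a projection. We take from them both clipping and the use of off-centre intervals.

That line has been extended to public data (Zamanlooy et al., 2025), local minimax risk (Ghoukasian et al., 2025), Wasserstein loss (Takakura et al., 2026) and several released points (Asoodeh, 2026; Lee et al., 2026). For access through weak classifiers, we know of no improvement on (1) and no lower bound on the number of calls.

Our first algorithm uses the binomial potentials of boost-by-majority (Freund, 1995) and of drifting games (Schapire, 2001). Those papers also prove optimality for classification, and the idea that independent votes are the worst case comes from them. Two-sided weak learners, and the random rounding of real-valued ones, appear in martingale boosting (Long and Servedio, 2005, 2008). Our contribution is to identify the optimal private gain, including a converse that covers every mollifier and every way of using the data.

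The potential in our second algorithm is that of the P-norm push (Rudin, 2009). Its symmetric case is closely related to the loss used by Awaya, Xu and Ma (2025) for density ratios. What we add is its link to the clipped projection. The sampler in §6 follows the modified minimal random coding of Shah et al. (2022).

## 3 Basic definitions and results

▷ **Setting.** The reference $Q_0$ is a non-atomic probability on a standard Borel space $\mathcal X$, for instance a Gaussian on $\mathbb R^d$. Non-atomicity is used only in the lower bounds. All distributions have densities with respect to $Q_0$. We write $\mathbb E_0$ for expectation under $Q_0$, $\|\cdot\|$ for the norm of $L^1(Q_0)$, and $f=dP/dQ_0$. For $Q=wQ_0$ we set
$$\Delta(Q)=\mathbb E_P\log w,$$
which agrees with §1 whenever $\mathrm{KL}(P,Q_0)<\infty$. Finally, $\mathrm{clip}(x;a,b)=\max\{a,\min\{x,b\}\}$.

▷ **Boosting.** Fix $\gamma_P,\gamma_Q\in(0,1)$ and put
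$$p=\frac{1+\gamma_P}{2},\qquad q=\frac{1-\gamma_Q}{2},\qquad \gamma=p-q,\qquad s=\frac{p-q}{1-q}.$$

**Definition 1 (weak learning).** A *query* is a pair $(u,v)$ of nonnegative $Q_0$-integrable functions with $\mathbb E_Pu<\infty$. It stands for the distributions $P'\propto uP$ and $Q'\propto vQ_0$. An answer $h:\mathcal X\to[0,1]$ is *valid* if
$$\mathbb E_P[u(h-p)]\ge0\qquad\text{and}\qquad \mathbb E_0[v(h-q)]\le0 .$$

Thus $\mathbb E_{P'}h\ge p$ and $\mathbb E_{Q'}h\le q$, and a weight of zero mass imposes nothing. This is the assumption of Husain et al. for their classifier $c$, after the substitution $h=(1+c/\operatorname{ess\,sup}|c|)/2$. They use strict inequalities, which our hard instances also satisfy.

▷ **Mollifiers.** The next notion is theirs.

**Definition 2.** A set of distributions is an *$\varepsilon$-mollifier* if $Q\le e^\varepsilon Q'$ for any two of its members.

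Drawing a point from a member of a fixed $\varepsilon$-mollifier is $\varepsilon$-integrally private, however the member was chosen. For $0<a\le1\le b$, the *band*
$$\mathcal M[a,b]=\{wQ_0:\ a\le w\le b,\ \mathbb E_0w=1\}$$
is a $\log(b/a)$-mollifier. In particular $\mathcal M_\varepsilon=\mathcal M[e^{-\varepsilon/2},e^{\varepsilon/2}]$.

**Definition 3 (boosters).** A *booster* receives random coins and a dataset $D\sim P^n$, for any fixed $n\ge0$. It makes $T$ adaptive queries and outputs a distribution $Q$, all in a jointly measurable way. It *guarantees* $G$ if, for every target and learner, almost surely $\Delta(Q)\ge G$ whenever all the answers are valid. A booster is

- *$\varepsilon$-private* if its possible outputs, over all datasets, coins and answers, form an $\varepsilon$-mollifier;
- *fixed-target* if every $u$ is constant;
- *mollified* if it is fixed-target and every $Q'$, as well as the output, lies in $\mathcal M_\varepsilon$.

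MBDE is a mollified booster. Our converse also covers samplers whose privacy relies on their coins: take as output the law of the released point given the dataset and the list of answers.

Dividing a function by its integral can move it out of a band. We normalize differently.

**Lemma 4.** Let $H$ be a probability, $g:\mathcal X\to[a,b]$ with $a\le 1\le b$, and $Z=\mathbb E_Hg$. Define
$$\mathsf N_{a,b}(g;H)=\begin{cases}g+\frac{1-Z}{b-Z}\,(b-g)& Z<1,\\ g&Z=1,\\ g-\frac{Z-1}{Z-a}\,(g-a)&Z>1.\end{cases}$$
This function takes values in $[a,b]$, has $H$-mean one, and is at least $g$ when $Z\le1$.

*Proof.* It is a convex combination of $g$ with $b$ or with $a$, whose coefficient makes the mean equal to one. ∎

## 4 Mollifier boosting with optimal approximation guarantees

Let $\pi=\mathrm{Bin}(T,p)$ and $\nu=\mathrm{Bin}(T,q)$. A *profile* is a pair of nondecreasing functions $\psi\le\phi$ on $\{0,\dots,T\}$ with $\mathbb E_\nu e^\phi=1$. It defines, for $0\le j\le t\le T$,
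$$\Psi_t(j)=\mathbb E\,\psi\big(j+\mathrm{Bin}(T-t,p)\big),\qquad \Theta_t(j)=\mathbb E\exp\phi\big(j+\mathrm{Bin}(T-t,q)\big).$$
Given answers $h_1,\dots,h_t$ and a point $x$, let $S_t$ be a sum of independent Bernoulli variables with means $h_1(x),\dots,h_t(x)$. For a function $k$ on the integers, write $\langle k\rangle_t(x)=\mathbb E\,k(S_t)$. This is a deterministic function of $x$, computable in $O(t^2)$ operations.

> **Algorithm 1: MBBM (Mollified Boost-By-Majority)**
>
> **Input:** a weak learner, $T$, $Q_0$ and a profile $(\psi,\phi)$. Set $a=e^{\phi(0)}$ and $b=e^{\phi(T)}$.
>
> 1. For $t=1,\dots,T$, obtain $h_t$ from the query
> $$u_t=\langle\Psi_t(\cdot+1)-\Psi_t\rangle_{t-1},\qquad v_t=\langle\Theta_t(\cdot+1)-\Theta_t\rangle_{t-1}.$$
> 2. Set $g=\langle e^\phi\rangle_T$.
> 3. **Return** $Q=\mathsf N_{a,b}(g;Q_0)\,Q_0$.

▷ **MBBM is private and delivers the value of its profile.** Privacy does not depend on the learner being right.

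**Theorem 5.** The output of MBBM always lies in $\mathcal M[a,b]$. If all answers are valid, then $\mathbb E_0g\le1$ and
$$\Delta(Q)\ \ge\ \mathbb E_P\log g\ \ge\ \mathbb E_\pi\psi .$$
If $\psi$ is affine, MBBM is fixed-target.

(Proof in Appendix, Section 8.1.)

To keep the queries inside $\mathcal M_\varepsilon$ as well, we iterate a one-call version. Put $y_1=e^{\varepsilon/(2T)}$ and $y_0=(1-qy_1)/(1-q)$. At step $t$, query $(P,Q_{t-1})$ and set
$$Q_t=\mathsf N_{y_0,y_1}\big(y_0+(y_1-y_0)h_t;\ Q_{t-1}\big)\,Q_{t-1}. \tag{2}$$

▷ **These algorithms are exactly optimal.** This is our main result.

**Theorem 6.** Let $\varepsilon>0$, $T\ge1$ and $\gamma_P,\gamma_Q\in(0,1)$.

**(a)** The largest gain guaranteed by an $\varepsilon$-private booster is
$$G_T=\max_{\phi\in[0,\varepsilon]^{T+1}}\big\{\mathbb E_\pi\phi-\log\mathbb E_\nu e^\phi\big\}.$$
The maximum is attained at $\phi(j)=\mathrm{clip}(\log(\pi_j/\nu_j)+\vartheta;0,\varepsilon)$ for some real $\vartheta$.

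**(b)** The largest gain guaranteed by an $\varepsilon$-private fixed-target booster is
$$G_T^{\rm fix}=\max_{\lambda\ge0}\Big\{\varepsilon-\lambda(1-p)-\log\mathbb E_{j\sim\nu}\exp\big[(\varepsilon-\lambda(1-j/T))_+\big]\Big\}.$$

**(c)** If $T\ge\varepsilon/(2\gamma_Q)$, the largest gain guaranteed by a mollified booster is
$$G_T^{\rm mol}=\frac{p\varepsilon}{2}+T(1-p)\log\frac{1-qe^{\varepsilon/(2T)}}{1-q}.$$

MBBM attains (a) and (b), and update (2) attains (c). Conversely, take any booster in one of these classes and any $\delta\in(0,1)$. There are a target with $\log f$ bounded and a list of $T$ binary answers such that all answers are valid with probability at least $1-\delta$, while the gain of the mean output exceeds the stated value by at most $\delta$.

(Proof in Appendix, Section 8.2.) The formulas behave as follows.

**Corollary 7.** Let $\omega_T=\sum_j\min(\pi_j,\nu_j)$. Then $\omega_T\le e^{-\gamma^2T/2}$, and
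$$\varepsilon-(e^\varepsilon-1)\,\omega_T\ \le\ G_T\ \le\ \varepsilon-\varepsilon\,\omega_T,$$
$$s\varepsilon-\frac{\varepsilon}{2\sqrt T}-\frac{\varepsilon^2}{2T}\ \le\ G_T^{\rm fix}\ \le\ s\varepsilon,\qquad\quad \frac{s\varepsilon}{2}-\frac{\varepsilon^2}{8T}\ \le\ G_T^{\rm mol}\ \le\ \frac{s\varepsilon}{2},$$
the last under the condition of Theorem 6(c). A gain of $(1-\delta)\varepsilon$ can be guaranteed once $T\ge2(\varepsilon+\log(1/\delta))/\gamma^2$. If $\gamma_P,\gamma_Q\le1/2$ and $\delta\le1/4$, it requires $T\ge(\varepsilon+\log(1/\delta))/(24\gamma^2)$.

(Proof in Appendix, Section 8.3.) When both classes may be reweighted, weak classifiers therefore cost calls but do not limit the final gain. The improvement over the limit of (1) is a factor $2/\gamma$.

▷ **Boosting approaches the best density in the band, for every target.** No learner has an edge on two identical distributions, so a guarantee for all targets must allow it to give up. A *$\tau$-learner* either returns a valid answer or abstains, and it may abstain only if $\mathrm{TV}(P',Q')\le\tau$.

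Such learners exist for every $P$ when $\gamma_P,\gamma_Q\le\tau/2$. Indeed, if the set $E$ satisfies $P'(E)-Q'(E)=d=\mathrm{TV}(P',Q')$, then
$$h=\tfrac12\Big(1+\mathbf 1_E-\tfrac{P'(E)+Q'(E)}2\Big)\quad\text{has}\quad \mathbb E_{P'}h=\tfrac12+\tfrac d4,\quad \mathbb E_{Q'}h=\tfrac12-\tfrac d4. \tag{3}$$
The edges may be far smaller than $\tau$.

> **Algorithm 2: Clipped boosting**
>
> **Input:** a $\tau$-learner, $T$, $Q_0$, bounds $a<1<b$, a step $\eta>0$ and $\rho\in(0,1]$. Set $\beta=\rho/(1+\rho)$ and $F=0$.
>
> 1. Repeat at most $T$ times: query $(e^{-\beta F},e^{(1-\beta)F})$. If the learner abstains, leave the loop. Otherwise add $\eta h$ to $F$.
> 2. **Return** $Q=\mathrm{clip}(Ce^F;a,b)\,Q_0$, with $C>0$ chosen to make the mass one.

The constant $C$ exists by continuity, since $F$ is bounded. The output is always in $\mathcal M[a,b]$.

**Theorem 8.** Let $b\le ae^\varepsilon$, $\alpha=(1-a)/(b-a)$ and $\eta\le4\gamma$. Put
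$$\xi=2\alpha^{-\rho}\max\big\{\tau,\ e^{-\rho\eta\gamma T/4}\big\}.$$
For every target $P$ and every $Q^*\in\mathcal M[a,b]$, the output of Algorithm 2 satisfies
$$\Delta(Q)\ge\Delta(Q^*)-\varepsilon\xi\qquad\text{and}\qquad \mathrm{TV}(P,Q)\le\mathrm{TV}(P,Q^*)+2\xi .$$

(Proof in Appendix, Section 8.4.) With $\eta=4\gamma$ and $L=\max\{1,\log(1/\alpha)\}$, two choices of $\rho$ are useful.

- With $\rho=1/L$, any $T\ge L\log(1/\tau)/\gamma^2$ gives $\xi\le2e\tau$.
- With $\rho=1$, any $T\ge\log(2/(\alpha\delta))/\gamma^2$ gives $\xi\le\delta$, provided $\tau\le\alpha\delta/2$.

For $\mathcal M_\varepsilon$ we have $1/\alpha=1+e^{\varepsilon/2}$. Section 8.7 shows that the first choice has the right order of total variation error and the second the right order of calls. For bounded $\varepsilon$ either choice has both properties. For large $\varepsilon$ we do not obtain both at once.

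The minimax sampler of Park et al. (2024, Theorem 3.3) for $\{c_1Q_0\le P\le c_2Q_0\}$ takes its values in the band with $b=ae^\varepsilon$ and $\alpha=(1-c_1)/(c_2-c_1)$. Run on that band, Algorithm 2 has KL error at most $\varepsilon\xi$ above theirs on every target.

▷ **Capture of modes.** Write $\mathrm{KL}(P,Q_0;B)=\int_B\log f\,dP$. For $\gamma_Q\ge1/3$ and sufficiently heavy regions $B$, Husain et al. give a lower bound on $Q(B)$ that is at best $P(B)-\mathrm{KL}(P,Q_0;B)$. A gain close to $\varepsilon$ yields more.

**Corollary 9.** Run MBBM with the profile of Theorem 6(a) and $T\ge2(\varepsilon+\log(1/\delta))/\gamma^2$. If all answers are valid, then every $B$ satisfies $Q(B)\ge e^{-\delta\varepsilon}Q_0(B)$. If also $P(B)>0$, then
$$Q(B)\ \ge\ P(B)\exp\Big(\varepsilon-\frac{\mathrm{KL}(P,Q_0;B)+\delta\varepsilon}{P(B)}\Big)\ \ge\ P(B)-\mathrm{KL}(P,Q_0;B)+\varepsilon\,(P(B)-\delta).$$

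(Proof in Appendix, Section 8.5.)

## 5 A worked example

We evaluate the bounds; no experiments are reported. Take $\varepsilon=1$, $\gamma_P=\gamma_Q=0.1$ and $T=1200$. The right side of (1) is below $0.05$. Corollary 7 gives
$$G_T^{\rm mol}\ge0.090,\qquad G_T^{\rm fix}\ge0.166,\qquad G_T\ge0.995 .$$

The improvement is visible even at $T=1$. Taking $\lambda=\varepsilon$ in Theorem 6(b) and applying Hoeffding's lemma gives
$$G_1^{\rm fix}\ \ge\ p\varepsilon-\log(1-q+qe^\varepsilon)\ \ge\ \gamma\varepsilon-\varepsilon^2/8 .$$
For $\varepsilon<4\gamma$, the single call on $(P,Q_0)$ thus guarantees more than (1) does for any $T$.

## 6 Discussion: the earlier bound and exact sampling

The gap in Table 1 is due to MBDE itself and cannot be closed by a better analysis. MBDE multiplies $Q_{t-1}$ by $e^{\theta_tc_t}$, with $|c_t|\le\log2$, and divides by the integral. By Jensen's inequality, this step gains at most $\theta_t(\mathbb E_Pc_t-\mathbb E_{Q_{t-1}}c_t)$. If the learner meets its edges exactly, the total is at most $2\gamma\log2\sum_t\theta_t<\gamma\varepsilon/2$.

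In fact (1) is too strong as printed in the 2018 paper. Its proof uses $\log(4/(5-3z))\ge z\log2$, which fails at $z=1/3$. For $T=1$, $\gamma_P=\gamma_Q=1/3$ and $\varepsilon>4\log2$, the right side of (1) exceeds $\frac13\log2=\mathrm{KL}(\pi,\nu)\ge G_1$. Our comparisons credit MBDE with the full value $\gamma\varepsilon/2$, and our proofs do not use (1).

The last step of MBBM involves an integral under $Q_0$. It can be avoided with no loss of privacy.

**Lemma 10.** Let $a<1<b\le ae^\varepsilon$, $\alpha=(1-a)/(b-a)$ and $g:\mathcal X\to[a,b]$. Draw $x_1,\dots,x_m$ independently from $Q_0$, and let $H$ be their empirical distribution. Release $x_i$ with probability $\mathsf N_{a,b}(g;H)(x_i)/m$. The law $\widehat Q$ of the released point lies in $\mathcal M[a,b]$. If $\mathbb E_0g\le1$, then
$$\Delta(\widehat Q)\ \ge\ \mathbb E_P\log g-\varepsilon\Big(\frac1{\alpha m}+\frac1{\sqrt{\alpha m}}\Big).$$

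(Proof in Appendix, Section 8.6.) MBBM therefore needs only draws from $Q_0$ and evaluations of the classifiers to release its point.

## 7 Conclusion

The best gain that boosting can guarantee under integral privacy is the value of a finite program on two binomial distributions. It tends to the whole budget $\varepsilon$ for arbitrarily weak classifiers. Forbidding reweighting of the target multiplies the limit by exactly $s$, and confining the booster to $\mathcal M_\varepsilon$ halves it again. Classifiers also suffice to approach the optimal clipping sampler on each target. We leave open the exact optimum for releasing several points jointly, and the best trade-off between $\tau$ and $T$ in Theorem 8 for large $\varepsilon$.

## Appendix: table of contents

- 8.1 Proof of Theorem 5
- 8.2 Proof of Theorem 6
- 8.3 Proof of Corollary 7
- 8.4 Proof of Theorem 8
- 8.5 Proof of Corollary 9
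- 8.6 Proof of Lemma 10
- 8.7 Additional formal results

## 8 Proofs and formal results

We use four standard inequalities.

- *Hoeffding's lemma.* If $X\in[0,1]$ and $\lambda\in\mathbb R$, then $\log\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\lambda^2/8$.
- *Bounded differences* (McDiarmid, 1989). If $X$ is a function of $T$ independent variables, each able to change it by at most $d$, then $\log\mathbb Ee^X\le\mathbb EX+Td^2/8$.
- *Donsker–Varadhan.* For every $\phi$, $\mathbb E_\pi\phi-\log\mathbb E_\nu e^\phi\le\mathrm{KL}(\pi,\nu)$.
- *Bretagnolle–Huber* (Tsybakov, 2009, Lemma 2.6). $\sum_j\min(\pi_j,\nu_j)\ge\frac12e^{-\mathrm{KL}(\pi,\nu)}$.

### 8.1 Proof of Theorem 5

Since $\phi$ is nondecreasing and $\mathbb E_\nu e^\phi=1$, we have $a\le1\le b$ and $a\le g\le b$. Lemma 4 gives $Q\in\mathcal M[a,b]$. The functions $\Psi_t$ and $\Theta_t$ are nondecreasing, so the weights are nonnegative and bounded. If $\psi$ is affine, $u_t$ is constant and equal to its slope.

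Conditioning on the $t$-th Bernoulli variable gives $\langle\Psi_t\rangle_t=\langle\Psi_t\rangle_{t-1}+h_tu_t$. The recursion $\Psi_{t-1}(j)=(1-p)\Psi_t(j)+p\Psi_t(j+1)$ gives $\langle\Psi_{t-1}\rangle_{t-1}=\langle\Psi_t\rangle_{t-1}+pu_t$. The same holds for $\Theta$, with $q$ and $v_t$. Hence
$$\langle\Psi_t\rangle_t-\langle\Psi_{t-1}\rangle_{t-1}=u_t(h_t-p),\qquad \langle\Theta_t\rangle_t-\langle\Theta_{t-1}\rangle_{t-1}=v_t(h_t-q).$$
Integrate the first identity under $P$ and the second under $Q_0$, then sum over $t$. For valid answers,
$$\mathbb E_P\langle\psi\rangle_T\ge\Psi_0(0)=\mathbb E_\pi\psi,\qquad \mathbb E_0g\le\Theta_0(0)=1 .$$
By Lemma 4 the output density is at least $g$. By Jensen's inequality, $\log g\ge\langle\phi\rangle_T\ge\langle\psi\rangle_T$. ∎

### 8.2 Proof of Theorem 6

**The values are attained.**

(a) Let $\phi^*$ be a maximizer and $Z=\mathbb E_\nu e^{\phi^*}$. The $j$-th partial derivative of the objective is $\pi_j-\nu_je^{\phi^*(j)}/Z$. The first-order conditions on the cube therefore give
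$$\phi^*(j)=\mathrm{clip}\big(\log(Z\pi_j/\nu_j);0,\varepsilon\big).$$
This is nondecreasing in $j$, because $p>q$. Apply Theorem 5 with $\psi=\phi=\phi^*-\log Z$. Then $b/a\le e^\varepsilon$ and $\mathbb E_\pi\psi=G_T$.

(b) The objective is continuous and tends to $-\infty$ as $\lambda\to\infty$, so it has a maximizer $\lambda$. Put $X(j)=\varepsilon-\lambda(1-j/T)$ and $Z=\mathbb E_\nu e^{X_+}$. Apply Theorem 5 with $\psi=X-\log Z$ and $\phi=X_+-\log Z$. Here $\psi$ is affine, $b/a\le e^\varepsilon$ and $\mathbb E_\pi\psi=G_T^{\rm fix}$.

(c) The condition on $T$ gives $y_1\le e^{\gamma_Q}\le1/(1-\gamma_Q)$, that is,
$$qy_1\le\tfrac12<\min(p,1-q). \tag{4}$$
Consequently $(1-q)(y_0y_1-1)=(y_1-1)(1-q-qy_1)\ge0$, so $1/y_1\le y_0\le1$. Every factor in (2) lies in $[1/y_1,y_1]$, and $Q_t\in\mathcal M_\varepsilon$ for all $t\le T$.

If $h_t$ is valid, the $Q_{t-1}$-mean of $y_0+(y_1-y_0)h_t$ is at most $y_0+(y_1-y_0)q=1$. By Lemma 4 and concavity of the logarithm, step $t$ gains at least
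$$\mathbb E_P[h_t\log y_1+(1-h_t)\log y_0]\ \ge\ p\log y_1+(1-p)\log y_0=G_T^{\rm mol}/T .$$

**The values cannot be exceeded.** This takes two lemmas. Let $\mathcal C$ be one of the compact convex sets
$$\mathcal C_\varepsilon=\{\phi\in[-\varepsilon,\varepsilon]^{T+1}:\max\phi-\min\phi\le\varepsilon\},\qquad \mathcal C^\circ_\varepsilon=[-\varepsilon/2,\varepsilon/2]^{T+1}.$$
For distributions $\pi',\nu'$ on $\{0,\dots,T\}$, define
$$U_{\mathcal C}(\pi',\nu')=\max\{\mathbb E_{\pi'}\phi:\ \phi\in\mathcal C,\ \mathbb E_{\nu'}e^\phi\le1\}.$$
This is upper semicontinuous in $(\pi',\nu')$: along a convergent sequence of pairs, a subsequence of maximizers converges to a feasible point. Shifting $\phi$ by a constant shows that
$$U_{\mathcal C_\varepsilon}(\pi',\nu')=\max_{\phi\in[0,\varepsilon]^{T+1}}\{\mathbb E_{\pi'}\phi-\log\mathbb E_{\nu'}e^\phi\}. \tag{5}$$
Put $V(\mathcal C)=U_{\mathcal C}(\pi,\nu)$, so that $V(\mathcal C_\varepsilon)=G_T$. Let $V^{\rm fix}(\mathcal C)$ be the minimum of $U_{\mathcal C}(\pi',\nu)$ over all $\pi'$ with mean at least $pT$. It is attained, since for fixed $\nu$ this function is Lipschitz in $\pi'$.

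**Lemma 11.** $V^{\rm fix}(\mathcal C_\varepsilon)\le G_T^{\rm fix}$. If $T\ge\varepsilon/(2\gamma_Q)$, then $V^{\rm fix}(\mathcal C^\circ_\varepsilon)\le G_T^{\rm mol}$.

*Proof.* The payoff $\mathbb E_{\pi'}\phi$ is bilinear, and both feasible sets are compact and convex. By the minimax theorem, some $\phi\in\mathcal C$ with $\mathbb E_\nu e^\phi\le1$ satisfies $V^{\rm fix}(\mathcal C)=\min_{\pi'}\mathbb E_{\pi'}\phi$. By linear programming duality, this minimum equals $\psi(pT)$ for an affine $\psi$ with nonnegative slope and $\psi\le\phi$ on $\{0,\dots,T\}$.

For $\mathcal C_\varepsilon$, write $\psi(j)=\psi(T)-\lambda(1-j/T)$. We have both $\phi(j)\ge\psi(j)$ and $\phi(j)\ge\phi(T)-\varepsilon\ge\psi(T)-\varepsilon$. Thus
$$\phi(j)\ \ge\ \psi(T)-\varepsilon+(\varepsilon-\lambda(1-j/T))_+ .$$
The constraint on $\phi$ now gives $\psi(T)\le\varepsilon-\log\mathbb E_\nu\exp[(\varepsilon-\lambda(1-j/T))_+]$. Hence $\psi(pT)=\psi(T)-\lambda(1-p)\le G_T^{\rm fix}$.

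For $\mathcal C_\varepsilon^\circ$, write $\psi(j)=j\log z_1+(T-j)\log z_0$. From $\psi(T)\le\varepsilon/2$ we get $z_1\le y_1$. From $\mathbb E_\nu e^\psi\le1$ we get $qz_1+(1-q)z_0\le1$. Hence $\psi(pT)\le T\chi(\log z_1)$, where
$$\chi(x)=px+(1-p)\log\frac{1-qe^x}{1-q}. \tag{6}$$
The function $\chi$ increases as long as $qe^x\le p$. By (4), $\psi(pT)\le T\chi(\log y_1)=G_T^{\rm mol}$. ∎

The second lemma builds the hard target. Each answer is placed at a scale so fine that the current query is almost independent of it.

**Lemma 12.** Consider an $\varepsilon$-private booster and $\mathcal C=\mathcal C_\varepsilon$, or a booster with outputs in $\mathcal M_\varepsilon$ and $\mathcal C=\mathcal C_\varepsilon^\circ$. Let $V=V(\mathcal C)$. If the booster is fixed-target, we may take $V=V^{\rm fix}(\mathcal C)$ instead. For every $\delta\in(0,1)$ there are a target $P$ with $\log f$ bounded and binary answers $h_1,\dots,h_T$ such that:

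1. all answers are valid with probability at least $1-\delta$;
2. the mean output $\bar Q$, over the dataset and the coins, satisfies $\Delta(\bar Q)\le V+\delta$;
3. some set $E$ has $P(E)=1-\delta$ and $Q_0(E)=\delta$.

*Proof.* By the isomorphism theorem for non-atomic standard probability spaces, we may take $\mathcal X=[0,1]^{\mathbb N}$ with $Q_0$ the product Lebesgue measure. Let $\Pi_m$ denote conditional expectation under $Q_0$ given $x_1,\dots,x_m$. By martingale convergence, $\|k-\Pi_mk\|\to0$ for every integrable $k$.

*Step 1: a family of targets.* By upper semicontinuity we can choose $q'\in(0,q)$, $\nu'=\mathrm{Bin}(T,q')$, and a fully supported $\pi'$ of mean $p'T>pT$, such that
$$U:=U_{\mathcal C}(\pi',\nu')\le V+\delta/2 .$$
When $V=V(\mathcal C)$, take $\pi'=\mathrm{Bin}(T,p')$ with $p'$ close to $p$. When $V=V^{\rm fix}(\mathcal C)$, mix the minimizer with a small amount of $\mathrm{Bin}(T,(1+p)/2)$.

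Let $\sigma$ be the density equal to $(1-\delta)/\delta$ on $[0,\delta]$ and to $\delta/(1-\delta)$ on $(\delta,1]$. For indices $i_1<\dots<i_{T+1}$, to be chosen below, set
$$h_t(x)=\mathbf 1\{x_{i_t}\le q'\},\qquad S=\sum_{t=1}^Th_t,\qquad f=\frac{\pi'_S}{\nu'_S}\,\sigma(x_{i_{T+1}}).$$
Claim 3 holds with $E=\{x_{i_{T+1}}\le\delta\}$. There is a constant $R$, independent of the indices, with $1/R\le f\le R$.

Under $P$, the sum $S$ has law $\pi'$ and the $h_t$ are exchangeable, so $\mathbb E_Ph_t=p'$. When $\pi'$ is binomial, $P$ is a product measure.

Let $\mathbf P$ be the law of the dataset and coins when $D\sim P^n$, and $\mathbf P_0$ their law when $D\sim Q_0^n$. For every choice of indices,
$$\mathbf P\le R^n\,\mathbf P_0 . \tag{7}$$
This lets us choose the indices one at a time under $\mathbf P_0$. Fix $\zeta>0$ with
$$\zeta<q-q',\qquad R^2\zeta<p'-p,\qquad (2R+e^\varepsilon)\zeta\le\delta/2 .$$

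*Step 2: the envelope of the outputs.* If $\mathcal C=\mathcal C_\varepsilon^\circ$, put $\mu\equiv e^{-\varepsilon/2}$ and $i_0=0$. Otherwise let $\mu$ be the essential infimum of the family of all possible output densities. In both cases, each output density $w$ satisfies $\mu\le w\le e^\varepsilon\mu$ almost everywhere.

Suppose $\mathbb E_0\log\mu=-\infty$. Then $\Delta(\bar Q)=-\infty$ for every target in the family, because $1/R\le f\le R$. In that case take $i_0=0$, carry out Step 3, and take $i_{T+1}=i_T+1$.

Otherwise $\mu$ and $\log\mu$ are integrable. Choose $i_0$ so that
$$\|\mu-\Pi_{i_0}\mu\|\le\zeta,\qquad \|\log\mu-\Pi_{i_0}\log\mu\|\le\zeta .$$
For constant $\mu$ these hold with $i_0=0$.

*Step 3: validity.* Suppose $i_1,\dots,i_{t-1}$ are fixed. The $t$-th query $(u,v)$ is then a fixed function of the dataset and coins. Choose $i_t>i_{t-1}$ so large that, with $m=i_t-1$,
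$$\|u-\Pi_mu\|\le\zeta\|u\|\qquad\text{and}\qquad\|v-\Pi_mv\|\le\zeta\|v\| \tag{8}$$
hold outside an event of $\mathbf P_0$-probability at most $\delta/(TR^n)$. By (7), they hold in all rounds with $\mathbf P$-probability at least $1-\delta$.

Under $Q_0$, the variable $h_t-q'$ is centred and independent of $\Pi_mv$. So (8) gives
$$\mathbb E_0[v(h_t-q)]=\mathbb E_0[(v-\Pi_mv)(h_t-q')]-(q-q')\|v\|\le(\zeta-(q-q'))\|v\|\le0 .$$
If $u$ is constant, the other condition follows from $\mathbb E_Ph_t=p'>p$. In the remaining case $P$ is a product measure, under which $h_t-p'$ is centred and independent of $\Pi_mu$. Then
$$\mathbb E_P[u(h_t-p)]=\mathbb E_P[(u-\Pi_mu)(h_t-p')]+(p'-p)\mathbb E_Pu\ge\Big(\frac{p'-p}{R}-R\zeta\Big)\|u\|\ge0 .$$
Both inequalities are strict for nonzero weights. This proves claim 1.

*Step 4: the gain.* With $i_1,\dots,i_T$ fixed, the ratio $g=w/\mu\in[1,e^\varepsilon]$ is a fixed function of the dataset and coins. By bounded convergence, choose $i_{T+1}>i_T$ so that, with $m=i_{T+1}-1$, the $\mathbf P_0$-mean of $\|g-\Pi_mg\|$ is at most $\zeta/R^n$.

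Let $\bar g$ be the $\mathbf P$-mean of $g$, so that $\bar Q=\mu\bar g\,Q_0$. Put $\tilde g=\Pi_m\bar g$ and $\tilde\mu=\Pi_{i_0}\mu$. By (7), $\|\bar g-\tilde g\|\le\zeta$. The logarithm is 1-Lipschitz on $[1,e^\varepsilon]$, and $\Pi_{i_0}\log\mu\le\log\tilde\mu$. Therefore
$$\Delta(\bar Q)\le\mathbb E_P\log\tilde\mu+\mathbb E_P\log\tilde g+2R\zeta .$$

Let $y=(x_1,\dots,x_{i_0})$ and $\hat g(y,j)=\mathbb E_0[\tilde g\mid y,S=j]\in[1,e^\varepsilon]$. On the first $m$ coordinates, $P$ has density $\pi'_S/\nu'_S$. Hence $y$ is uniform and independent of $S$ under both $P$ and $Q_0$. Moreover, the two measures give the first $m$ coordinates the same conditional law given $(y,S)$. Jensen's inequality yields
$$\Delta(\bar Q)\le\mathbb E_y\big[\log\tilde\mu(y)+\mathbb E_{j\sim\pi'}\log\hat g(y,j)\big]+2R\zeta . \tag{9}$$

If $\mathcal C=\mathcal C_\varepsilon^\circ$, the vector $y$ is empty. The function $\phi=\log\hat g-\varepsilon/2$ lies in $\mathcal C$ and has $\mathbb E_{\nu'}e^\phi=1$. So the right side of (9) is at most $U+2R\zeta$.

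If $\mathcal C=\mathcal C_\varepsilon$, apply (5) to $\log\hat g(y,\cdot)$ for each $y$, and then Jensen's inequality in $y$:
$$\Delta(\bar Q)\le U+\log\mathbb E_y\big[\tilde\mu(y)\,\mathbb E_{j\sim\nu'}\hat g(y,j)\big]+2R\zeta=U+\log\mathbb E_0[\tilde\mu\bar g]+2R\zeta .$$
Since $\mathbb E_0[\mu\bar g]=1$, we have $\mathbb E_0[\tilde\mu\bar g]\le1+e^\varepsilon\zeta$. In both cases $\Delta(\bar Q)\le U+\delta/2\le V+\delta$. ∎

Lemmas 11 and 12 give the last assertion of Theorem 6. Now suppose a booster guarantees $G$, and run it on the instance of Lemma 12. Its gain is at least $G$ with probability at least $1-\delta$. It is always at least $G-\varepsilon$, since its outputs form an $\varepsilon$-mollifier. By concavity of $\Delta$,
$$G-\delta\varepsilon\ \le\ \Delta(\bar Q)\ \le\ V+\delta . \tag{10}$$
Letting $\delta\to0$ completes the proof. ∎

### 8.3 Proof of Corollary 7

We have
$$\omega_T\le\sum_j\sqrt{\pi_j\nu_j}=\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^T .$$
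The square of the base is $1-(\sqrt{p(1-q)}-\sqrt{q(1-p)})^2$. This is at most $1-\gamma^2$, because $\gamma=p(1-q)-q(1-p)$ and $\sqrt{p(1-q)}+\sqrt{q(1-p)}\le1$. Hence $\omega_T\le e^{-\gamma^2T/2}$.

*Bounds on $G_T$.* By definition,
$$\varepsilon-G_T=\min_{\phi\in[0,\varepsilon]^{T+1}}\{\mathbb E_\pi(\varepsilon-\phi)+\log\mathbb E_\nu e^\phi\}.$$
By Jensen's inequality the expression is at least $\sum_j[\pi_j(\varepsilon-\phi(j))+\nu_j\phi(j)]\ge\varepsilon\omega_T$. For $\phi=\varepsilon\mathbf 1_J$ with $J=\{j:\pi_j>\nu_j\}$, it is at most $\varepsilon\pi(J^c)+(e^\varepsilon-1)\nu(J)\le(e^\varepsilon-1)\omega_T$.

*Number of calls.* Sufficiency follows from $e^\varepsilon-1\le\varepsilon e^\varepsilon$. If both edges are at most $1/2$, then $p,q\in[1/4,3/4]$. The $\chi^2$-divergence between the two Bernoulli laws is then at most $6\gamma^2$ in either direction, so $\mathrm{KL}(\pi,\nu)\le6\gamma^2T$. It follows that $G_T\le6\gamma^2T$ and $\omega_T\ge\frac12e^{-6\gamma^2T}$. For $\delta\le1/4$, the inequality $G_T\ge(1-\delta)\varepsilon$ therefore forces
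$$6\gamma^2T\ \ge\ \max\Big\{(1-\delta)\varepsilon,\ \log\frac1{2\delta}\Big\}\ \ge\ \frac{\varepsilon+\log(1/\delta)}4 .$$

*Bounds on $G_T^{\rm fix}$.* Let $X=\varepsilon-\lambda(1-j/T)$ with $j\sim\nu$. Since $\log\mathbb Ee^{X_+}\ge(\mathbb EX)_+$, the objective is at most
$$\min\{\varepsilon,\lambda(1-q)\}-\lambda(1-p)\le s\varepsilon .$$
For the lower bound take $\lambda=\varepsilon/(1-q)\le2\varepsilon$. Then $\varepsilon-\lambda(1-p)=s\varepsilon$ and $\mathbb EX=0$. Also $\mathbb EX_+\le\frac12\sqrt{\operatorname{Var}X}\le\varepsilon/(2\sqrt T)$. Bounded differences gives $\log\mathbb Ee^{X_+}\le\mathbb EX_++\lambda^2/(8T)$, as required.

*Bounds on $G_T^{\rm mol}$.* The function in (6) has $\chi(0)=0$, $\chi'(0)=s$ and
$$\chi''(x)=-\frac{(1-p)\,qe^x}{(1-qe^x)^2}.$$
By (4), $\chi''\in[-1,0]$ on $[0,\varepsilon/(2T)]$. Apply Taylor's formula to $G_T^{\rm mol}=T\chi(\varepsilon/(2T))$. ∎

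### 8.4 Proof of Theorem 8

We show that the output is exactly the clipped version of a function within $\xi$ of $f$ in $L^1$.

*Step 1: the potential.* Let $A=\mathbb E_Pe^{-\beta F}$, $B=\mathbb E_0e^{(1-\beta)F}$ and $\Lambda=AB^\rho$. Initially $\Lambda=1$. Note that $\rho(1-\beta)=\beta$. By Hoeffding's lemma under $P'$ and under $Q'$, a valid answer changes $\log\Lambda$ by at most
$$-\beta\eta p+\frac{\beta^2\eta^2}8+\beta\eta q+\frac{\beta(1-\beta)\eta^2}8=-\beta\eta\Big(\gamma-\frac\eta8\Big)\le-\frac{\rho\eta\gamma}4 .$$
From now on, all quantities refer to the final $F$. Let $d$ be the total variation distance between $P'\propto e^{-\beta F}P$ and $Q'\propto e^{(1-\beta)F}Q_0$. If the learner abstained, then $d\le\tau$ and $\Lambda\le1$. If not, then $d\le1$ and $\Lambda\le e^{-\rho\eta\gamma T/4}$. Either way,
$$2\alpha^{-\rho}\Lambda d\le\xi . \tag{11}$$

*Step 2: rescaling.* Put $r=(A/B)e^F$ and $Z=A^{1-\beta}B^\beta$. Then $\mathbb E_Pr^{-\beta}=\mathbb E_0r^{1-\beta}=Z$ and $Z^{1+\rho}=\Lambda$. The densities of $P'$ and $Q'$ are $r^{-\beta}f/Z$ and $r^{1-\beta}/Z$, so
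$$\mathbb E_0\big[r^{-\beta}|f-r|\big]=2Zd . \tag{12}$$
The output density is $w=\mathrm{clip}(r/c;a,b)$ for some $c>0$. For every $x>0$,
$$\frac{\mathrm{clip}(x;a,b)-a}{b-a}\le\min\Big\{1,\frac xb\Big\}\le\Big(\frac xb\Big)^{1-\beta}.$$
Substituting $x=r/c$ and integrating gives $\alpha\le(cb)^{-(1-\beta)}Z$, that is,
$$(cb)^\beta\le(Z/\alpha)^\rho . \tag{13}$$

*Step 3: a nearby function.* Define
$$\hat f=\begin{cases}\min(f,ca)&r\le ca,\\ r&ca<r<cb,\\ \max(f,cb)&r\ge cb.\end{cases}$$
Then $w=\mathrm{clip}(\hat f/c;a,b)$. We claim that
$$|\hat f-f|\le(cb)^\beta r^{-\beta}|f-r| .$$
In the first two cases, $|\hat f-f|\le|f-r|$ and $r\le cb$. In the third, only $f<cb$ needs checking. The map $x\mapsto x^{-\beta}(x-f)$ is increasing, so $(cb)^{-\beta}(cb-f)\le r^{-\beta}(r-f)$. This proves the claim. With (11)–(13) we obtain
$$\|\hat f-f\|\le2\alpha^{-\rho}Z^{1+\rho}d\le\xi .$$

*Step 4: the KL bound.* Let $Q^*=w^*Q_0$. Pointwise, $(\hat f/w-c)(w^*-w)\le0$, because the first factor is positive only where $w=b$ and negative only where $w=a$. Hence
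$$\mathbb E_0\Big[\hat f\log\frac{w^*}w\Big]\le\mathbb E_0\Big[\frac{\hat f}w(w^*-w)\Big]\le c\,\mathbb E_0[w^*-w]=0 .$$
Since $|\log(w^*/w)|\le\varepsilon$, replacing $\hat f$ by $f$ gives $\Delta(Q^*)-\Delta(Q)\le\varepsilon\xi$.

*Step 5: the total variation bound.* We may assume $\xi<1$. Let $N=\|\hat f\|>0$ and $\hat P=(\hat f/N)Q_0$. As $|N-1|\le\xi$, we have $\mathrm{TV}(P,\hat P)\le\xi$.

If $c\ge N$, then $w>\hat f/N$ forces $w=a\le w^*$. Therefore
$$\mathrm{TV}(\hat P,Q)=\mathbb E_0(w-\hat f/N)_+\le\mathbb E_0(w^*-\hat f/N)_+=\mathrm{TV}(\hat P,Q^*).$$
If $c<N$, then $w<\hat f/N$ forces $w=b\ge w^*$, and the same conclusion follows from the negative parts. Two applications of the triangle inequality finish the proof. ∎

### 8.5 Proof of Corollary 9

Write $Q=wQ_0$. By Corollary 7, $\log b\ge\Delta(Q)\ge(1-\delta)\varepsilon$. Thus $a\ge be^{-\varepsilon}\ge e^{-\delta\varepsilon}$, which is the first claim.

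The function $\varepsilon-\log w$ is nonnegative and has $P$-mean at most $\delta\varepsilon$. So $\int_B\log w\,dP\ge\varepsilon(P(B)-\delta)$. By Jensen's inequality,
$$Q(B)\ \ge\ \int_B\frac wf\,dP\ \ge\ P(B)\exp\Big(\frac1{P(B)}\int_B\log\frac wf\,dP\Big).$$
This gives the exponential bound. The linear one follows from $e^x\ge1+x$. ∎

### 8.6 Proof of Lemma 10

Put $W=\mathsf N_{a,b}(g;H)(x_1)$. By exchangeability, $\widehat Q$ has density $\hat w(x)=\mathbb E[W\mid x_1=x]$, which lies in $[a,b]$.

Let $k=(g-a)/(b-a)\in[0,1]$ and $\bar k=\mathbb E_Hk$. By the definition of $\mathsf N$, we have $W\ge(1-\theta)g(x_1)+\theta a$ for some $\theta\in[0,1]$ with $\theta\le(\bar k-\alpha)_+/\alpha$. Concavity gives $\log W\ge\log g(x_1)-\varepsilon\theta$.

If $\mathbb E_0g\le1$, then $\mathbb E_0k\le\alpha$. The variable $\frac1m\sum_{i\ge2}k(x_i)$ thus has mean at most $\alpha$ and variance at most $\alpha/m$. Hence
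$$\mathbb E[\theta\mid x_1]\le\frac1\alpha\Big(\frac1m+\sqrt{\frac\alpha m}\Big).$$
Conclude with $\log\hat w(x)\ge\mathbb E[\log W\mid x_1=x]$. ∎

### 8.7 Additional formal results

The next two lemmas support the comments that follow Theorem 8.

**Lemma 13.** Let $\gamma_P,\gamma_Q\le1/2$ and $\delta\le1/16$. Suppose a booster with outputs in $\mathcal M_\varepsilon$ satisfies
$$\Delta(Q)\ge\sup_{Q^*\in\mathcal M_\varepsilon}\Delta(Q^*)-\delta\varepsilon$$
on every target, whenever its $T$ answers are valid. Then $T=\Omega((\varepsilon+\log(1/\delta))/\gamma^2)$.

*Proof.* Apply Lemma 12 with $\mathcal C_\varepsilon^\circ$ and a small parameter $\delta'$. The distribution with density $e^{\varepsilon/2}$ on $E$ and constant density elsewhere lies in $\mathcal M_\varepsilon$. It gains at least $\varepsilon/2-\delta'\varepsilon$. Arguing as in (10) and letting $\delta'\to0$, we get $V(\mathcal C_\varepsilon^\circ)\ge(\frac12-\delta)\varepsilon$.

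Since $V(\mathcal C_\varepsilon^\circ)\le\mathrm{KL}(\pi,\nu)\le6\gamma^2T$, this gives $T=\Omega(\varepsilon/\gamma^2)$.

Next let $\phi$ attain $V(\mathcal C_\varepsilon^\circ)$, and put $k=\frac12-\phi/\varepsilon\in[0,1]$. Then $\mathbb E_\pi k\le\delta$, and $\mathbb E_\nu k\ge\frac12$ by Jensen's inequality. By Cauchy–Schwarz,
$$\tfrac14\le(\mathbb E_\nu k)^2\le\mathbb E_\pi[k^2]\sum_j\frac{\nu_j^2}{\pi_j}\le\delta\,e^{6\gamma^2T}.$$
Hence $T=\Omega(\log(1/\delta)/\gamma^2)$. ∎

**Lemma 14.** Let $\tau\le1$, $\gamma_P,\gamma_Q\le\tau/8$ and $1\pm\tau/8\in[a,b]$. Take any deterministic algorithm that sees the target only through a $\tau$-learner. For some target $P\in\mathcal M[a,b]$ and some $\tau$-learner, its output has $\mathrm{TV}(P,Q)\ge\tau/16$, whatever the number of calls.

*Proof.* Let $\kappa=\tau/8$, let $\sigma:\mathcal X\to\{-1,1\}$ have $\mathbb E_0\sigma=0$, and put $P_\pm=(1\pm\kappa\sigma)Q_0$. A weight of zero mass can be answered validly by a constant, so consider a query $(u,v)$ with nonzero weights. Let $H\propto uQ_0$ and $\bar\sigma=\mathbb E_H\sigma$. For either target,
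$$\mathrm{TV}(P',H)=\frac{\kappa(1-\bar\sigma^2)}{2(1\pm\kappa\bar\sigma)}\le\kappa .$$

Let the learner abstain if $\mathrm{TV}(H,Q')\le\tau/2$. This is permitted for both targets. Otherwise let it return the classifier (3) for the pair $(H,Q')$. That classifier has oscillation at most $1/2$, so
$$\mathbb E_{P'}h\ge\tfrac12+\tfrac\tau8-\tfrac\kappa2\ge p,\qquad \mathbb E_{Q'}h\le\tfrac12-\tfrac\tau8\le q .$$
The algorithm therefore returns the same $Q$ on both targets. Since $\mathrm{TV}(P_+,P_-)=\kappa$, one of them is at distance at least $\kappa/2=\tau/16$ from $Q$. ∎
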